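# Agnostic Learning of Mixed Product States: Tight Error Bounds and the Necessity of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a product approximation to an arbitrary state of $n$ quantum systems, each of dimension $d$. For qubits, Arulandu, Diakonikolas, Kane and Li gave a polynomial time algorithm with trace distance $O(\mathrm{opt}\log(1/\mathrm{opt}))+\epsilon$, where $\mathrm{opt}$ is the error of the best mixed product state. They conjectured that every efficient single-copy algorithm must choose its measurements adaptively.

We give $\mathrm{poly}(n,d,1/\epsilon)$ time algorithms with error $O(\mathrm{opt})+\epsilon$ in infidelity, and with error $O\big(\mathrm{opt}\,\frac{\log(1/\mathrm{opt})}{\log\log(1/\mathrm{opt})}\big)+\epsilon$ in trace distance. The constants depend on neither $n$ nor $d$, and the second bound matches the known statistical query lower bound. Both algorithms measure one site at a time. We also prove the conjecture: non-adaptive single-copy measurements require $2^{n^{\Omega(1)}}$ copies, even if each measurement is entangled across all $n$ qubits.

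## 1 Introduction

Fitting a product distribution to data is among the most basic tasks in unsupervised learning. Its quantum counterpart, fitting a product state $\sigma_1\otimes\cdots\otimes\sigma_n$, underlies mean-field descriptions of many-body systems. When the model is exact, both tasks are solved by estimating each marginal. This estimator breaks under very mild misspecification. The state $(1-\alpha)|0^n\rangle\langle 0^n|+\alpha|1^n\rangle\langle 1^n|$ is $\alpha$-close to a product state, yet it is almost perfectly distinguishable from the product of its marginals once $n\gg1/\alpha$.

We work in the agnostic model, which makes no assumption about the input. Write $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity.

**Definition 1.1 (Agnostic Learning of Product States).** Let $\mathcal P$ be the set of states $\sigma_1\otimes\cdots\otimes\sigma_n$, where each $\sigma_i$ is a $d\times d$ density matrix. The learner receives copies of an arbitrary state $\rho$ on $(\mathbb C^d)^{\otimes n}$ and outputs $\hat\sigma\in\mathcal P$. Its error is compared with
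$$\mathrm{opt}_F=\min_{\sigma\in\mathcal P}\,(1-F(\rho,\sigma))\qquad\text{or}\qquad \mathrm{opt}_{\rm tr}=\min_{\sigma\in\mathcal P}d_{\rm tr}(\rho,\sigma).$$
A *single-copy* learner measures each copy separately. A *single-site* learner measures each site of each copy in an orthonormal basis of $\mathbb C^d$. A learner is *non-adaptive* if it chooses all measurements before seeing any outcome.

Hypothesis selection achieves trace distance $O(\mathrm{opt}_{\rm tr})+\epsilon$ from polynomially many copies, but takes exponential time [BO21]. The first efficient algorithm is due to Arulandu, Diakonikolas, Kane and Li [ADKL25]. It handles $d=2$, uses adaptive single-site measurements, and has error $O(\mathrm{opt}_{\rm tr}\log(1/\mathrm{opt}_{\rm tr}))+\epsilon$. The same work shows that efficient quantum statistical query (QSQ) algorithms must lose a factor of order $\log(1/\mathrm{opt}_{\rm tr})/\log\log(1/\mathrm{opt}_{\rm tr})$. It conjectures that adaptivity is necessary for all efficient single-copy learners, and proves this for single-qubit projective measurements. This leaves the following questions:

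> *What is the best error achievable in polynomial time, and must it grow with the local dimension? Is adaptivity necessary?*

We determine the best QSQ error in trace distance, and show that a constant factor is achievable in infidelity. Neither bound depends on $d$. We then prove that adaptivity is necessary.

### 1.1 Our Results

To our knowledge, our first result is the first efficient constant-factor guarantee for mixed product states.

**Theorem 1.2 (Infidelity).** There is a single-site learner that uses $\mathrm{poly}(n,d,1/\epsilon)$ copies and classical time, and with high probability outputs $\hat\sigma\in\mathcal P$ with
$$1-F(\rho,\hat\sigma)\le C\cdot\mathrm{opt}_F+\epsilon ,$$
where $C$ is a universal constant.

For $x\in(0,1]$, define $\Lambda(x)\ge1$ by $\Lambda^\Lambda=1/x$. Thus $\Lambda(x)\sim\ln(1/x)/\ln\ln(1/x)$ as $x\to0$. We set $0\cdot\Lambda(0)=0$.

**Theorem 1.3 (Trace Distance).** There is a single-site learner that uses $\mathrm{poly}(n,d,1/\epsilon)$ copies and classical time, and with high probability outputs $\hat\sigma\in\mathcal P$ with
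$$d_{\rm tr}(\rho,\hat\sigma)\le C\cdot\mathrm{opt}_{\rm tr}\,\Lambda(\mathrm{opt}_{\rm tr})+\epsilon ,$$
where $C$ is a universal constant.

The algorithm only needs expectations of polynomially many bounded observables, each to inverse-polynomial tolerance, so it is a QSQ algorithm. By [ADKL25, Theorem 1.5], no such algorithm has error $o(\mathrm{opt}_{\rm tr}\Lambda(\mathrm{opt}_{\rm tr}))$, even for qubits. Theorem 1.3 is therefore tight in that model.

Both theorems have classical consequences.

**Corollary 1.4 (Product Distributions).** Given samples from any distribution on $[d]^n$, a classical $\mathrm{poly}(n,d,1/\epsilon)$ time algorithm finds, with high probability, a product distribution at squared Hellinger distance $O(\mathrm{opt})+\epsilon$, or one at total variation distance $O(\mathrm{opt}\,\Lambda(\mathrm{opt}))+\epsilon$. Here $\mathrm{opt}$ is the error of the best product distribution in the respective measure.

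This closes the gap between the classical upper and lower bounds in [ADKL25, Theorems 1.8 and 1.10]. Our last result proves their conjecture, with no restriction on the running time.

**Theorem 1.5 (Adaptivity Is Necessary).** Let $d=2$. Suppose a non-adaptive single-copy learner achieves $d_{\rm tr}(\rho,\hat\sigma)\le1/3$ with probability at least $2/3$ for every $\rho$ with $\mathrm{opt}_{\rm tr},\mathrm{opt}_F\le2n^{-1/120}$. Then it uses $2^{\Omega(n^{1/120})}$ copies.

Since $d_{\rm tr}\le\sqrt{1-F}$, the same bound holds for achieving infidelity $1/9$.

We have not optimized constants or exponents. Our algorithms use polynomially many rounds of adaptivity, whereas the qubit algorithm of [ADKL25] uses two rounds.

### 1.2 Our Approach and Techniques

The algorithm of [ADKL25] measures first, and then treats the outcomes as corrupted classical data. This is problematic for large $d$. If an $\alpha$-fraction of the outcomes of non-adaptive measurements is corrupted, an error of order $\alpha\sqrt d$ is unavoidable even for one site [ABCL25]. We instead remove outliers from the state itself.

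**A Filter for Non-Commuting Observables.** Suppose a sum $X$ of one-site observables has mean $m$ under $\rho$, and has far larger variance under $\rho$ than under the target product state $\sigma$. We show that applying $I-\eta(X-m)^2$ to a purification of $\rho$ moves it closer to a purification of $\sigma$. The potential is a Euclidean distance, so successive observables need not commute. We find $X$ by rounding a semidefinite program (SDP).

**Simulating the Filter.** The filter is never applied physically. Up to a negligible error, $I-\eta(X-m)^2$ equals $\cos(\sqrt{2\eta}(X-m))$, which is an average of two product unitaries. Any sequence of such steps is again an average of product unitaries. The expectation of a product unitary can be measured site by site, and this gives us the marginals of the filtered state.

**Iterative Refinement.** The variance under $\sigma$ depends on the marginals we are trying to learn. An estimate with error $r$ bounds this variance for a suitable family of observables, and filtering against that family gives an estimate with error $r/2$. Iterating proves Theorem 1.2. For Theorem 1.3 we add a second filter that acts only on the far tail of $X$. It is a signed combination of product unitaries, but its total weight stays bounded over the whole run.

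**The Lower Bound.** We hide about $n^{1/10}$ nearly pure qubits among maximally mixed ones. On such a sparse random set, an entangled measurement behaves much like a mixture of product measurements. We make this precise by bounding the outcome distribution at *complex* values of the purity parameter. Cauchy's estimate and moment matching then give two distant states that are nearly indistinguishable.

### 1.3 Related and Prior Work

Efficient agnostic tomography has mostly been developed for pure states. Examples are stabilizer states [CGYZ25] and pure product states [BBK+25, BHN26]. These results do not apply to mixed targets.

The closest work is [ADKL25]. Our tests are a non-commutative version of the bounded, variance-weighted linear tests used there for binary product distributions. Our hard instance extends their construction, which combines random eigenvectors with moment matching. The hidden subset and the analysis of entangled measurements are new.

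Efficient high-dimensional robust estimation began with [DKK+16, LRV16], and filtering was introduced in [DKK+16]. A two-phase refinement, in which the current estimate bounds the variance of the statistics estimated next, is used for Gaussian covariance estimation in [CDGW19].

Cosine filters and randomly sampled linear combinations of unitaries are known tools in quantum simulation [LBC21, FSK+22]. Our rounding uses the truncation argument for non-commutative Khintchine and Grothendieck inequalities (see [HM07], and [NRV14] for algorithms), with an orthogonalization from [NRT99]. Section 6 uses Pauli shadows [HKP20] and a core-set argument in the style of [BC03]. It is related in spirit to the product-state approximations of [BH16].

## 2 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. An operator on one site is extended by the identity to the other sites and to any purifying system. "With high probability" means that failure probability $\beta$ costs a factor $\mathrm{polylog}(1/\beta)$. We count arithmetic operations on real numbers, and ignore the negligible errors in diagonalizing matrices of polynomial size.

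**Distances.** The Bures distance is $b(\rho,\sigma)=(2-2\sqrt{F(\rho,\sigma)})^{1/2}$. By Uhlmann's theorem, it is the least Euclidean distance between purifications of $\rho$ and $\sigma$. It is a metric and satisfies (see [Wat18])
$$b^2/2\le 1-F\le b^2,\qquad b(\rho,\sigma)^2\le\|\rho-\sigma\|_1 .$$
On $\mathcal P$ we also use the metric $h(\pi,\sigma)=(\sum_i b(\pi_i,\sigma_i)^2)^{1/2}$. Since fidelity is multiplicative, $b(\pi,\sigma)\le h(\pi,\sigma)\le\sqrt{2n}$.

**Tests.** A *test* is a tuple $A=(A_1,\dots,A_n)$ of Hermitian $d\times d$ matrices, with $A_i$ acting on site $i$. For $\pi,\sigma\in\mathcal P$, define
$$X_A=\sum_iA_i,\quad \|A\|_\infty=\max_i\|A_i\|,\quad \|A\|_\pi^2=\sum_i\operatorname{tr}(\pi_iA_i^2),\quad \langle A,\pi-\sigma\rangle=\sum_i\operatorname{tr}(A_i(\pi_i-\sigma_i)).$$
The variance of $X_A$ under $\pi$ is at most $\|A\|_\pi^2$. Let
$$\mathcal T(\pi,r)=\{A:\|A\|_\infty\le1,\ \|A\|_\pi\le r\}.$$

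**Lemma 2.1.** Let $\pi,\sigma\in\mathcal P$ and $h=h(\pi,\sigma)$.

1. If $\|A\|_\infty\le1$, then $\big|\|A\|_\pi-\|A\|_\sigma\big|\le h$.
2. For every test $A$, we have $\sum_i|\operatorname{tr}(A_i(\pi_i-\sigma_i))|\le h\,(\|A\|_\pi+\|A\|_\sigma)$.
3. There is a test $W$ with $\|W\|_\infty\le1$ and $\langle W,\pi-\sigma\rangle=\|W\|_\pi^2+\|W\|_\sigma^2\ge h^2$.
4. $\|\pi-\sigma\|_1\le3\max_{A\in\mathcal T(\sigma,1)}\langle A,\pi-\sigma\rangle$.

**Unknown Noise Level.** We use Lepski's method [Lep91] to avoid knowing $\mathrm{opt}$.

**Lemma 2.2.** Let $\sigma,\pi^0,\dots,\pi^J$ lie in a metric space, and let $R_0\ge\dots\ge R_J>0$. Suppose $\mathrm{dist}(\pi^j,\sigma)\le R_j$ for all $j\le j^*$, where $j^*\ge0$ is unknown. Given the pairwise distances between the $\pi^j$ to within $R_J$, we can select one of them at distance at most $5R_{j^*}$ from $\sigma$.

Both lemmas are proved in Appendix A.

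## 3 Learning a Mixed Product State

We first state two refinement lemmas and derive Theorems 1.2 and 1.3 from them. The lemmas are proved in Section 3.3.

### 3.1 Agnostic Learning in Infidelity

**Lemma 3.1 (Halving the Error).** There is a single-site procedure that takes $\pi\in\mathcal P$ and $0<r\le\sqrt{2n}$, runs in time $\mathrm{poly}(n,d,1/r)$, and returns $\pi'\in\mathcal P$. If $\sigma\in\mathcal P$ satisfies $h(\pi,\sigma)\le r$ and $b(\rho,\sigma)\le\min\{1/10,\,r/5000\}$, then $h(\pi',\sigma)\le r/2$ with high probability.

> **Algorithm 1** (input: $\epsilon_1\in(0,1)$).
> 1. Let $r_j=2^{-j}\sqrt{2n}$, and let $J$ be the first index with $r_J\le\epsilon_1$. Pick any $\pi^0\in\mathcal P$.
> 2. For $j=0,\dots,J-1$, compute $\pi^{j+1}$ by applying Lemma 3.1 to $(\pi^j,r_j)$.
> 3. Return the state $\pi$ selected by Lemma 2.2, with metric $h$ and radii $r_j$.

*Proof of Theorem 1.2.* Fix any $\sigma\in\mathcal P$ with $\delta:=b(\rho,\sigma)\le1/10$. Let $j^*$ be the first index such that $r_{j^*}<5000\delta$ or $j^*=J$. By induction, with high probability $h(\pi^j,\sigma)\le r_j$ for all $j\le j^*$. Lemma 2.2 gives
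$$h(\pi,\sigma)\le K\max\{b(\rho,\sigma),\epsilon_1\},\qquad K:=25000. \tag{1}$$
Now let $\sigma$ attain $\mathrm{opt}_F$. If $b(\rho,\sigma)>1/10$, then $\mathrm{opt}_F>1/200$ and any output works. Otherwise,
$$1-F(\rho,\pi)\le\big(b(\rho,\sigma)+h(\sigma,\pi)\big)^2\le(K+1)^2(2\,\mathrm{opt}_F+\epsilon_1^2).$$
Take $\epsilon_1=\sqrt\epsilon/(K+1)$. ∎

### 3.2 Agnostic Learning in Trace Distance

For $\pi\in\mathcal P$, define $N_\pi(\pi',\sigma)=\max_{A\in\mathcal T(\pi,1)}\langle A,\pi'-\sigma\rangle$. This is a metric on $\mathcal P$, and it can be computed by convex programming.

**Lemma 3.2 (Removing the Tails).** There are a universal constant $C_1$ and a single-site procedure that takes $\pi\in\mathcal P$ and $0<\alpha\le K^{-2}$, runs in time $\mathrm{poly}(n,d,1/\alpha)$, and returns $\pi'\in\mathcal P$. If $\sigma\in\mathcal P$ satisfies $\|\rho-\sigma\|_1\le\alpha$ and $h(\pi,\sigma)\le K\sqrt\alpha$, then $N_\pi(\pi',\sigma)\le C_1\alpha\Lambda(\alpha)$ with high probability.

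*Proof of Theorem 1.3.* The function $\Lambda$ is decreasing, while $x\Lambda(x)=\Lambda^{1-\Lambda}$ is increasing in $x$ and at most $2\sqrt x$.

Let $\alpha_j=2^{-j}K^{-2}$, and let $J$ be the first index with $\alpha_J\le\epsilon^2$. Compute $\pi$ by Algorithm 1 with $\epsilon_1=\sqrt{\alpha_J}$. Apply Lemma 3.2 to $(\pi,\alpha_j)$ for each $j\le J$. Select $\hat\sigma$ among the results by Lemma 2.2, with metric $N_\pi$ and radii $R_j=C_1\alpha_j\Lambda(\alpha_j)$.

Let $\sigma$ attain $\mathrm{opt}_{\rm tr}$. We may assume $\|\rho-\sigma\|_1\le\alpha_0$, as otherwise any output works. Let $j^*\le J$ be the last index with $\alpha_{j^*}\ge\|\rho-\sigma\|_1$. By (1), $h(\pi,\sigma)\le K\sqrt{\alpha_j}\le1$ for all $j\le j^*$. Hence Lemma 3.2 applies to these $j$, and $N_\pi(\hat\sigma,\sigma)\le5R_{j^*}$.

Lemma 2.1(1) gives $\mathcal T(\sigma,1)\subseteq2\,\mathcal T(\pi,1)$, so Lemma 2.1(4) gives $\|\hat\sigma-\sigma\|_1\le30R_{j^*}$. Either $j^*=J$ or $2\,\mathrm{opt}_{\rm tr}\le\alpha_{j^*}\le4\,\mathrm{opt}_{\rm tr}$. Thus $R_{j^*}=O(\mathrm{opt}_{\rm tr}\Lambda(\mathrm{opt}_{\rm tr})+\epsilon)$. The triangle inequality and a rescaling of $\epsilon$ finish the proof. ∎

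*Proof of Corollary 1.4.* Regard the distribution as a diagonal state $\rho$, and each sample as a computational basis state. Single-site measurements of a basis state can be simulated classically. Run Theorem 1.2 or 1.3 and keep only the diagonal of each output factor. This last step is a channel that fixes $\rho$, so it increases neither error. For diagonal states, infidelity and squared Hellinger distance agree up to a factor of two. ∎

### 3.3 Implementing the Refinement Steps

Both procedures use the following two subroutines, proved in Sections 4 and 5.

**Proposition 3.3 (Finding a Test).** Given $\pi\in\mathcal P$, numbers $r,\theta>0$, and a real quadratic form $Q$ on tests, a polynomial time algorithm does one of the following with high probability. It returns $A\in\mathcal T(\pi,r)$ with $|Q(A)|\ge\theta$, or it correctly reports that $|Q|\le400\theta$ on $\mathcal T(\pi,r)$.

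For $L\ge0$, let $g_L(x)=\max\{x^2-L^2,0\}$. An *$L$-score* is the average of one or two operators of the form $g_L(X_A-mI)$, where $\|A\|_\infty\le1$ and $|m|\le n$. Every score satisfies $0\preceq G\preceq4n^2I$. We always take the step size $\eta\le1/(8n^2)$, so that $0\preceq I-\eta G\preceq I$.

**Proposition 3.4 (Simulating a Filter).** Let $G_1,\dots,G_T$ be given $L$-scores, and let $\Phi=(I-\eta G_T)\cdots(I-\eta G_1)$. Suppose $100\,T\eta^2n^4\le\gamma\le1$. For any product unitary $P$, we can estimate $\operatorname{tr}(P\Phi\rho\Phi^\dagger)$ to within $\gamma$ with high probability, using single-site measurements and time $e^{20\eta TL^2}\mathrm{poly}(n,d,T,1/\gamma)$.

The $d^2$ generalized Pauli unitaries form an orthogonal basis of the $d\times d$ matrices. So Proposition 3.4 gives the trace and all one-site and two-site marginals of $\Phi\rho\Phi^\dagger$, to within $\mathrm{poly}(d)\gamma$ in trace norm.

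> **Algorithm 2** (input: $\pi$, $r$, $\theta$, $T$, a quadratic form $Q$ depending on marginals, and a score $G(A)$).
> Set $\Phi=I$ and repeat at most $T$ times:
> 1. Using fresh copies, estimate the marginals of $\tau=\Phi\rho\Phi^\dagger$. Form the resulting estimate $\tilde Q$ of $Q$.
> 2. Apply Proposition 3.3 to $\tilde Q$. If it returns $A$, set $\Phi\leftarrow(I-\eta G(A))\Phi$.
> 3. Otherwise, round the normalized one-site estimates to density matrices and return their product.
>
> If the loop runs out, or the estimated trace falls below $1/2$, return $\pi$.

In both applications, the required accuracy $\gamma$ is inverse-polynomial and does not depend on $\eta$. Moreover, $\eta T$ is polynomially bounded independently of $\eta$, and $\eta TL^2\le1$. We fix $\gamma$ first, and then an inverse-polynomial $\eta$ small enough for Proposition 3.4. The running time is then polynomial. Below we condition on all subroutine calls succeeding, and write $\hat\tau\in\mathcal P$ for the product of the marginals of $\tau/\operatorname{tr}\tau$.

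*Proof of Lemma 3.1.* Run Algorithm 2 with $\theta=100r^2$, $T=\lceil1/(\eta r^2)\rceil$, and
$$Q(A)=\operatorname{tr}\big(\tau(X_A-m_A)^2\big),\qquad m_A=\frac{\operatorname{tr}(\tau X_A)}{\operatorname{tr}\tau},\qquad G(A)=(X_A-\tilde m_A)^2 .$$
Here $\tilde m_A\in[-n,n]$ estimates $m_A$, and $G(A)$ is a $0$-score. We choose $\gamma$ so that $|\tilde Q-Q|\le r^2$ and $|\tilde m_A-m_A|\le r$ on $\mathcal T:=\mathcal T(\pi,r)$, and so that the output satisfies $h(\pi',\hat\tau)\le r/4$.

Let $\delta=b(\rho,\sigma)$. Fix purifications $\psi_0$ of $\rho$ and $\phi$ of $\sigma$ with $\|\psi_0-\phi\|=\delta$, and put $\psi=\Phi\psi_0$. We show by induction that $\|\psi-\phi\|\le\delta$ throughout. In particular, $\operatorname{tr}\tau\ge0.81$.

*Comparing means.* Fix $A\in\mathcal T$. Let
$$Y=X_A-m_A,\qquad s=\|Y\psi\|=\sqrt{Q(A)},\qquad \Delta=\langle\phi,Y\phi\rangle=\langle A,\sigma-\hat\tau\rangle .$$
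By Lemma 2.1(1), the variance of $X_A$ under $\sigma$ is at most $4r^2$, so $\|Y\phi\|\le2r+|\Delta|$. Since $\langle\psi,Y\psi\rangle=0$,
$$|\Delta|=|\langle\phi-\psi,Y\phi\rangle+\langle Y\psi,\phi-\psi\rangle|\le\delta\,(2r+|\Delta|+s).$$
As $\delta\le1/10$, this gives
$$|\Delta|\le\tfrac{10}{9}\,\delta\,(2r+s). \tag{2}$$

*Each step makes progress.* If the search returns $A$, then $Q(A)\ge99r^2$, so $s\ge9r$. Put $\tilde Y=X_A-\tilde m_A$. Then $\|\tilde Y\psi\|\ge s$, while (2) gives
$$\|\tilde Y\phi\|\le3r+(2r+s)/9\le s/2 .$$
With $G=\tilde Y^2$, Cauchy–Schwarz yields $\operatorname{Re}\langle\psi-\phi,G\psi\rangle\ge\frac12\|\tilde Y\psi\|^2$. Also $\eta\|G\psi\|^2\le\frac12\|\tilde Y\psi\|^2$. Therefore
$$\|(I-\eta G)\psi-\phi\|^2\le\|\psi-\phi\|^2-\tfrac\eta2\|\tilde Y\psi\|^2\le\|\psi-\phi\|^2-40\eta r^2 .$$
This preserves the invariant, and shows that the algorithm returns at step 3.

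*The output.* At that point $Q\le40001r^2$ on $\mathcal T$, so (2) gives $|\langle A,\hat\tau-\sigma\rangle|\le230\,\delta r$ for all $A\in\mathcal T$.

Let $W$ be the test of Lemma 2.1(3) for the pair $(\hat\tau,\sigma)$, and write $z^2=\langle W,\hat\tau-\sigma\rangle$ with $z\ge0$. Then $h(\hat\tau,\sigma)\le z$ and $\|W\|_\pi\le\|W\|_\sigma+r\le z+r$. Thus $\frac r{z+r}W\in\mathcal T$, and
$$z^2\le230\,\delta\,(z+r).$$
If $z\ge r/4$, this forces $z\le1150\,\delta<r/4$, a contradiction. Hence $h(\hat\tau,\sigma)<r/4$ and $h(\pi',\sigma)\le r/2$. ∎

*Proof of Lemma 3.2.* Let $\mathcal T=\mathcal T(\pi,1)$ and $h=h(\pi,\sigma)\le1$. Let $L=C_0\Lambda(\alpha)$ for a sufficiently large universal constant $C_0\ge3K$. For $A\in\mathcal T$, define
$$\bar A_i=A_i-\operatorname{tr}(\pi_iA_i)I,\qquad Y_A=\sum_i\bar A_i,\qquad A_i'=\bar A_i^2/4 .$$
We have $0\preceq A_i'\preceq I$ and $\operatorname{tr}(\pi X_{A'})\le1/4$, so $A'\in\mathcal T$. Choose $\eta$ so that $T=1/(\eta L^2)$ is an integer. Run Algorithm 2 with $r=1$, $\theta=15\alpha L^2$, and
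$$Q(A)=\sum_{i\ne j}\operatorname{tr}(\tau\bar A_i\bar A_j)=\operatorname{tr}\big(\tau(Y_A^2-4X_{A'})\big),\qquad G(A)=\frac{g_L(Y_A)+g_L(Y_{A'})}2 .$$
We choose $\gamma$ so that $|\tilde Q-Q|\le\alpha L^2$ on $\mathcal T$ and $N_\pi(\pi',\hat\tau)\le\alpha$.

*Behavior under $\sigma$.* Fix $A\in\mathcal T$. Lemma 2.1 gives $\|A\|_\sigma\le2$ and $\sum_i|\operatorname{tr}(\sigma_i\bar A_i)|\le3h$. Hence
$$|\operatorname{tr}(\sigma Y_A)|\le3,\qquad \big|\operatorname{tr}\big(\sigma(Y_A^2-4X_{A'})\big)\big|\le9h^2\le\alpha L^2. \tag{3}$$
Measured in $\sigma$, the centered value of $Y_A$ is a sum of independent centered variables bounded by $2$, with total variance at most $4$. By Bennett's inequality, it exceeds $t$ in absolute value with probability at most $2(2e/t)^{t/2}$. So $\Pr[|Y_A|\ge t]\le t^{-t/4}$ for all $t$ above a universal constant, and
$$\operatorname{tr}\big(\sigma g_L(Y_A)^2\big)\le\sum_{k\ge0}(L+k+1)^4(L+k)^{-(L+k)/4}\le L^{-L/8}\le\alpha^2. \tag{4}$$
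Let $\phi$ purify $\sigma$. By (4), every score we use satisfies $\|G\phi\|\le\alpha$. The steps are contractions, so $\|\Phi\phi-\phi\|\le\eta T\alpha\le\alpha$ after any number of steps up to $T$. Consequently,
$$\|\tau-\sigma\|_1\le\|\Phi(\rho-\sigma)\Phi^\dagger\|_1+\|\Phi\sigma\Phi^\dagger-\sigma\|_1\le3\alpha. \tag{5}$$

*The form $Q$ detects tails.* Let $\xi(A)=\operatorname{tr}(\tau g_L(Y_A))\ge0$. We have $y^2=\min\{y^2,L^2\}+g_L(y)$, and clipping $y$ to $[-L,L]$ changes it by at most $g_L(y)/(2L)$. Together with (4) and (5), these facts give
$$\big|\operatorname{tr}((\tau-\sigma)Y_A^2)-\xi(A)\big|\le4\alpha L^2,\qquad \big|\operatorname{tr}((\tau-\sigma)Y_A)\big|\le4\alpha L+\frac{\xi(A)}{2L}. \tag{6}$$
Apply the second bound to $A'$, and use $X_{A'}=Y_{A'}+\operatorname{tr}(\pi X_{A'})I$ and $L\ge20$:
$$4\,|\operatorname{tr}((\tau-\sigma)X_{A'})|\le16\alpha L+2\xi(A')/L+3\alpha\le\alpha L^2+\xi(A')/10 .$$
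Combining this with (3) and the first bound in (6),
$$|Q(A)-\xi(A)|\le6\alpha L^2+\xi(A')/10\qquad\text{for all }A\in\mathcal T. \tag{7}$$

*Each step makes progress.* If the search returns $A$, then $|Q(A)|\ge14\alpha L^2$. By (7), $\xi(A)+\xi(A')\ge8\alpha L^2$. The step therefore lowers $\operatorname{tr}\tau$ by at least $\eta\operatorname{tr}(\tau G(A))\ge4\eta\alpha L^2$. After $T$ steps we would have $\operatorname{tr}\tau\le1-4\alpha$, contradicting (5). So the algorithm returns at step 3.

*The output.* At that point $|Q|\le6001\alpha L^2$ on $\mathcal T$. Taking the maximum over $A$ in (7) gives $\max_{\mathcal T}\xi\le7000\alpha L^2$. By (3), (5) and (6), every $A\in\mathcal T$ satisfies
$$|\langle A,\hat\tau-\sigma\rangle|=\frac{\big|\operatorname{tr}((\tau-\sigma)Y_A)+(1-\operatorname{tr}\tau)\operatorname{tr}(\sigma Y_A)\big|}{\operatorname{tr}\tau}\le\frac{3504\alpha L+9\alpha}{1-3\alpha}.$$
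Hence $N_\pi(\pi',\sigma)\le4000\alpha L$. ∎

## 4 Finding a Violated Test

*Proof of Proposition 3.3.* Call a random test $B$ *feasible* if $\mathbb E B_i^2\preceq I$ for all $i$ and $\mathbb E\|B\|_\pi^2\le r^2$. Let $V$ be the maximum of $|\mathbb EQ(B)|$ over feasible $B$. Then $|Q|\le V$ on $\mathcal T(\pi,r)$. It suffices to find a test with $|Q|\ge\theta$ whenever $V>400\theta$, so assume this inequality.

Write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$. If $B$ and $B'$ are feasible and jointly distributed, then $(B\pm B')/2$ are feasible, because the square is operator convex. By polarization,
$$|\mathbb EQ(B,B')|\le2V. \tag{8}$$

*The relaxation.* The constraints and $\mathbb EQ(B)$ are linear in the second-moment matrix of the $nd^2$ real coordinates of $B$. Solving two SDPs, one for each sign, gives a feasible second-moment matrix whose value is at least $V/2$ in absolute value.

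Factor this matrix as a sum of outer products of tests $A^1,A^2,\dots$. Applying an orthogonal transformation to the list, we may assume these tests are orthogonal in the semi-inner product of $\|\cdot\|_\pi$. Let $B=\sum_k\varepsilon_kA^k$ with independent uniform signs $\varepsilon_k$. Then $B$ is feasible, $|\mathbb EQ(B)|\ge V/2$, and $\|B\|_\pi\le r$ for every choice of signs.

*A fourth-moment bound.* Fix a site $i$. Write $a_k=A_i^k$ and $S=\sum_ka_k^2=\mathbb EB_i^2\preceq I$. Then
$$\mathbb EB_i^4=S^2+\sum_{k\ne l}a_ka_l^2a_k+\sum_{k\ne l}a_ka_la_ka_l .$$
The last sum is at most the middle one, because $(a_ka_l-a_la_k)(a_ka_l-a_la_k)^\dagger\succeq0$. The middle sum is at most $\sum_ka_kSa_k\preceq S$. Hence $\mathbb EB_i^4\preceq3\,\mathbb EB_i^2$.

*Rounding.* Obtain $C_i$ from $B_i$ by clipping its eigenvalues to $[-7,7]$, and let $R=B-C$. Since $C_i^2\preceq B_i^2$, the test $C$ is feasible and $C/7\in\mathcal T(\pi,r)$.

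Since $\max\{|x|-7,0\}\le x^2/28$, we have $\mathbb ER_i^2\preceq\lambda^2\,\mathbb EB_i^2$ with $\lambda=\sqrt3/28$. So $R/\lambda$ is feasible, and (8) gives
$$|\mathbb EQ(B)-\mathbb EQ(C)|=|\mathbb EQ(R,B)+\mathbb EQ(R,C)|\le4\lambda V\le V/4 .$$
Thus $\mathbb E|Q(C/7)|\ge V/196$, while always $|Q(C/7)|\le V$. It follows that $|Q(C/7)|\ge V/400>\theta$ with probability at least $1/400$. Independent repetitions succeed with high probability. ∎

## 5 Implementing the Filter with Single-Site Measurements

Say that $f:\mathbb R\to\mathbb C$ has *weight* $w$ if we can efficiently sample $(\kappa,s)\in\mathbb C\times\mathbb R$ with $|\kappa|\le w$ and $\mathbb E[\kappa e^{\mathrm isx}]=f(x)$ for all $x$. Weights add under sums: choose a summand with probability proportional to its weight, and rescale.

**Lemma 5.1.** The function $f(x)=\cos(\sqrt{2\eta}\,x)+\eta\min\{x^2,L^2\}$ has weight $1+5\eta L^2$, and $|f(x)-(1-\eta g_L(x))|\le\eta^2x^4/6$.

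*Proof.* The second claim is the Taylor bound for the cosine. The cosine has weight $1$, which settles the first claim for $L=0$. By Fourier inversion,
$$\max\{1-x^2,0\}=\mathbb E[\kappa(s)e^{\mathrm isx}],\qquad\kappa(s)=\frac{2(1+s^2)(\sin s-s\cos s)}{s^3},$$
where $s$ is a standard Cauchy variable. Use $|\sin s-s\cos s|\le|s|^3/3$ for $|s|\le2$, and $|\sin s-s\cos s|\le\sqrt{1+s^2}$ otherwise. This gives $|\kappa|\le4$. So $\min\{x^2,L^2\}=L^2-L^2\max\{1-x^2/L^2,0\}$ has weight $5L^2$. ∎

*Proof of Proposition 3.4.* Each factor of $\Phi$ is an average of operators $I-\eta g_L(X_A-m)$. Replace each such operator by $f(X_A-m)$, and call the resulting product $\tilde\Phi$. Since $\|X_A-m\|\le2n$ and the original factors are contractions,
$$\|\tilde\Phi-\Phi\|\le(1+3\eta^2n^4)^T-1\le\gamma/25 .$$
It is therefore enough to estimate $\operatorname{tr}(P\tilde\Phi\rho\tilde\Phi^\dagger)$ to within $\gamma/2$.

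The operator $e^{\mathrm is(X_A-m)}=e^{-\mathrm ism}\bigotimes_ie^{\mathrm isA_i}$ is a product unitary. Sampling independently for each factor, we obtain a random product unitary $U$ and a scalar $\kappa$ with
$$\mathbb E[\kappa U]=\tilde\Phi,\qquad|\kappa|\le e^{5\eta TL^2}.$$
For an independent copy $(\kappa',U')$,
$$\operatorname{tr}(P\tilde\Phi\rho\tilde\Phi^\dagger)=\mathbb E\big[\kappa\,\overline{\kappa'}\,\operatorname{tr}(U'^\dagger PU\rho)\big].$$
Compute the factors of the product unitary $U'^\dagger PU=\bigotimes_iV_i$. Measure site $i$ of a fresh copy of $\rho$ in an eigenbasis of $V_i$, and multiply the $n$ observed eigenvalues by $\kappa\overline{\kappa'}$. The result is an unbiased estimate of modulus at most $e^{10\eta TL^2}$. By Hoeffding's inequality, an average of $O(e^{20\eta TL^2}\gamma^{-2}\log(2/\beta))$ such estimates is accurate enough with probability $1-\beta$. ∎

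## 6 Necessity of Adaptivity

In this section $d=2$ and $n$ is sufficiently large. Let $\ell=n^{1/10}$, $q=\ell/n$ and $w=\ell^{-2/3}$. Draw $u_1,\dots,u_n\in\mathbb R^3$ independently: $u_i$ is uniform on the unit sphere with probability $q$, and is $0$ otherwise. With $\vec S$ the vector of Pauli matrices, define
$$\sigma_u(t)=\bigotimes_{i=1}^n\frac{I+t\,u_i\cdot\vec S}2,\qquad t\in\mathbb C .$$
For $t\in[0,1]$ this is a product state.

**Lemma 6.1.** For every $n$-qubit state $\omega$ and every $t\in\mathbb C$ with $|t-1|\le w$,
$$\mathbb E_u\big|2^n\operatorname{tr}(\omega\,\sigma_u(t))\big|\le e^9 .$$

We derive Theorem 1.5 in Section 6.1 and prove the lemma in Section 6.2.

### 6.1 Two Indistinguishable States

*Proof of Theorem 1.5.* Let $k=\lfloor\ell^{1/12}\rfloor$, $s_0=0$ and $s_1=\ell^{-11/12}$. By the Markov brothers' inequality, every real polynomial $p$ of degree at most $k$ satisfies
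$$|p(s_1)-p(s_0)|\le\frac{4k^2s_1}{w}\max_{[0,w/2]}|p|\le4\ell^{-1/12}\max_{[0,w/2]}|p| .$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,w/2]$, of total variation at most $4\ell^{-1/12}$, with $\int p\,d\nu=p(s_1)-p(s_0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts $\nu_\pm$ have the same mass $a\le2\ell^{-1/12}=2n^{-1/120}$. The probability measures
$$\mu_0=\frac{\delta_{s_0}+\nu_+}{1+a},\qquad\mu_1=\frac{\delta_{s_1}+\nu_-}{1+a}$$
thus agree on their first $k$ moments.

For $c\in\{0,1\}$, let $\rho_u^c=\int\sigma_u(1-s)\,d\mu_c(s)$. This state gives weight at least $1/(1+a)$ to the product state $\sigma_u(1-s_c)$, so it has $\mathrm{opt}_{\rm tr},\mathrm{opt}_F\le a$.

*The states are far apart.* With probability $1-o(1)$, at least $\ell/2$ of the $u_i$ are nonzero. Measure those qubits along their vectors $u_i$. All outcomes are $+1$ with probability $1$ under $\sigma_u(1)$, and with probability at most $(1-s_1/2)^{\ell/2}=o(1)$ under $\sigma_u(1-s_1)$. For such $u$, we have $d_{\rm tr}(\rho_u^0,\rho_u^1)=1-o(1)>2/3$.

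*No fixed measurement separates them.* Fix a POVM $\{M_o\}$; for continuous outcomes, read the sums as integrals. Since $\sum_o\operatorname{tr}M_o=2^n$, Lemma 6.1 gives
$$\mathbb E_u\sum_o|\operatorname{tr}(M_o\sigma_u(t))|\le e^9\qquad\text{for }|t-1|=w .$$
Expand $\operatorname{tr}(M_o\sigma_u(1-s))=\sum_jp_{j,o,u}\,s^j$. Cauchy's integral formula gives $\mathbb E_u\sum_o|p_{j,o,u}|\le e^9w^{-j}$. The first $k$ moments cancel, so
$$\mathbb E_u\sum_o\big|\operatorname{tr}\big(M_o(\rho_u^0-\rho_u^1)\big)\big|\le\sum_{j>k}e^9w^{-j}(w/2)^j=e^92^{-k}.$$

A non-adaptive learner chooses its $N$ measurements independently of $u$. Given these choices, its outcomes are independent. Its transcripts under $\rho_u^0$ and $\rho_u^1$ therefore have total variation distance at most $Ne^92^{-k}$, on average over $u$.

For a $1-o(1)$ fraction of $u$, no output is within $1/3$ of both states. For those $u$, the transcripts of a successful learner must be at distance at least $1/3$. Hence $N=\Omega(2^k)$. ∎

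### 6.2 Entangled Measurements on a Sparse Random Set

*Proof of Lemma 6.1.* Note that $|t|\le2$. We write $|\cdot|$ for length in $\mathbb R^3$, and $(y)_+=\max\{y,0\}$.

*Step 1: a classical representation.* Measure each qubit of $\omega$ along an independent uniformly random coordinate axis. Let $x_i\in\mathbb R^3$ be three times the signed axis observed, so that $x=(x_1,\dots,x_n)$ takes finitely many values and $\|x\|=3\sqrt n$. Comparing Pauli coefficients shows that $\omega=\mathbb E_x\bigotimes_i(I+x_i\cdot\vec S)/2$. Thus
$$2^n\operatorname{tr}(\omega\sigma_u(t))=\mathbb E_x\prod_i(1+t\,x_i\cdot u_i).$$
Given $x_1,\dots,x_{i-1}$, the mean of $x_i$ is the Bloch vector of a qubit state, and so has length at most $1$. By the Azuma–Hoeffding inequality, for any fixed $v$ with all $|v_i|\le1$ and any $s\ge0$,
$$\Pr\Big[\langle v,x\rangle\ge\sum_i|v_i|+s\Big]\le e^{-s^2/(18n)}. \tag{9}$$

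Choose phases $\chi(u)$ that make $\chi(u)\operatorname{tr}(\omega\sigma_u(t))$ nonnegative, and set
$$H(x)=\operatorname{Re}\,\mathbb E_u\Big[\chi(u)\prod_i(1+t\,x_i\cdot u_i)\Big].$$
We must bound $\mathbb E_xH(x)$. Pointwise, $|H(x)|\le(1+6q)^n\le e^{6\ell}$. It therefore suffices to show that $\Pr[H>e^8]<\zeta$, where $\zeta=e^{-24\ell}$. Suppose otherwise.

*Step 2: a concentrated piece.* Start with $B=\{x:H(x)>e^8\}$, and let $z$ be the point of least norm in the convex hull of $B$. If some unit vector $v$ satisfies
$$\Pr\big[\langle v,x-z\rangle\ge\sqrt n/\ell^2\ \big|\ B\big]>\zeta,$$
intersect $B$ with this halfspace and recompute $z$.

The new point $z'$ lies in the old convex hull, so $\|z'\|^2\ge\|z\|^2+\|z'-z\|^2\ge\|z\|^2+n/\ell^4$. The process therefore stops within $9\ell^4$ steps. At the end, $H>e^8$ on $B$, $\Pr[B]\ge\zeta^{1+9\ell^4}$, and for every $v$,
$$\Pr\big[\,|\langle v,x-z\rangle|>\|v\|\sqrt n/\ell^2\ \big|\ B\big]\le2\zeta. \tag{10}$$

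*Step 3: the center is nearly a product state.* Let $\Xi=\sum_i(|z_i|-1)_+$. We claim that $\Xi\le2n/\ell^2$.

Take $v_i=z_i/|z_i|$ if $|z_i|>1$, and $v_i=0$ otherwise. Then $\langle v,z\rangle=\sum_i|v_i|+\Xi$ and $\|v\|\le\sqrt n$. If the claim fails, (10) shows that $\langle v,x\rangle\ge\sum_i|v_i|+n/\ell^2$ with probability at least $\Pr[B]/2=e^{-O(\ell^5)}$. By (9), this probability is at most $e^{-\ell^6/18}$, a contradiction.

*Step 4: one site.* Let $y\in\mathbb R^3$ have $|y|\le1$, and let $g$ be uniform on the unit sphere. Put $D=1+y\cdot g\ge0$ and $E=(t-1)\,y\cdot g$. Then
$$|D+E|-D-\operatorname{Re}E\le\min\Big\{2|E|,\frac{|E|^2}{2D}\Big\}\le\frac{w^{3/2}}{\sqrt D}.$$
The variable $y\cdot g$ is uniform on $[-|y|,|y|]$. So $\mathbb ED=1$, $\mathbb EE=0$, and
$$\mathbb ED^{-1/2}=\frac{2}{\sqrt{1+|y|}+\sqrt{1-|y|}}\le\sqrt2 .$$
As $w^{3/2}=1/\ell$, we get $\mathbb E|1+t\,y\cdot g|\le1+2/\ell$.

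Apply this to the projection of $z_i$ onto the unit ball. The remainder contributes at most $|t|\,(|z_i|-1)_+/2$, so
$$\mathbb E_u|1+t\,z_i\cdot u_i|\le1+q\big(2/\ell+(|z_i|-1)_+\big).$$
By Step 3, for every $S\subseteq[n]$,
$$\prod_{i\notin S}\mathbb E_u|1+t\,z_i\cdot u_i|\le e^{2+q\Xi}\le e^3. \tag{11}$$

*Step 5: expansion around the center.* Now let $y=x-z$ with $x$ conditioned on $B$, and let $y'$ be an independent copy. We have $\|y\|\le6\sqrt n$. By (10), $|\langle y,y'\rangle|\le6n/\ell^2$ except with probability $2\zeta$.

For $S\subseteq[n]$, let $c_S=\mathbb E\bigotimes_{i\in S}y_i$. When $|S|=j$, this tensor occurs in $j!$ disjoint blocks of $\mathbb Ey^{\otimes j}$, up to the order of its factors. In the Euclidean norm, therefore,
$$j!\sum_{|S|=j}\|c_S\|^2\le\|\mathbb Ey^{\otimes j}\|^2=\mathbb E\langle y,y'\rangle^j\le n^j\big((6/\ell^2)^j+2\zeta\cdot36^j\big).$$
There are at most $n^j/j!$ such sets, so Cauchy–Schwarz gives
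$$\sum_{|S|=j}\|c_S\|\le\frac{n^j}{j!}\Big((\sqrt6/\ell)^j+\sqrt{2\zeta}\,6^j\Big).$$
Finally, expand
$$\mathbb E\Big[\prod_i(1+t\,x_i\cdot u_i)\ \Big|\ B\Big]=\sum_St^{|S|}\Big\langle c_S,\bigotimes_{i\in S}u_i\Big\rangle\prod_{i\notin S}(1+t\,z_i\cdot u_i).$$
The inner product has expected modulus at most $q^{|S|}\|c_S\|$, and it is independent of the product that follows it. By (11),
$$\mathbb E[H\mid B]\le e^3\sum_S(2q)^{|S|}\|c_S\|\le e^3\big(e^{2\sqrt6}+\sqrt{2\zeta}\,e^{12\ell}\big)=e^3\big(e^{2\sqrt6}+\sqrt2\big)<e^8 .$$
This contradicts $H>e^8$ on $B$. ∎

## References

- [ABCL25] M. Aliakbarpour, V. Braverman, N.-H. Chia, Y. Liu. Adversarially robust quantum state learning and testing. FOCS 2025.
- [ADKL25] A. Arulandu, I. Diakonikolas, D. Kane, J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472. Theorem numbers refer to the April 2026 version.
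- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.
- [BC03] M. Bădoiu, K. Clarkson. Smaller core-sets for balls. SODA 2003.
- [BH16] F. Brandão, A. Harrow. Product-state approximations to quantum states. Comm. Math. Phys., 2016.
- [BHN26] Z. Bao, J. Helsen, T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [CDGW19] Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
- [CGYZ25] S. Chen, W. Gong, Q. Ye, Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. STOC 2025.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
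- [FC95] C. Fuchs, C. Caves. Mathematical techniques for quantum communication theory. Open Syst. Inf. Dyn., 1995.
- [FSK+22] P. Faehrmann, M. Steudtner, R. Kueng, M. Kieferová, J. Eisert. Randomizing multi-product formulas for Hamiltonian simulation. Quantum, 2022.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics, 2020.
- [HM07] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal., 2007.
- [LBC21] S. Lu, M. C. Bañuls, J. I. Cirac. Algorithms for quantum simulation at finite energies. PRX Quantum, 2021.
- [Lep91] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1991.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [NRT99] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program., 1999.
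- [NRV14] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. Theory of Computing, 2014.
- [Wat18] J. Watrous. *The Theory of Quantum Information.* Cambridge University Press, 2018.

## A Omitted Proofs from Section 2

*Proof of Lemma 2.1.* Choose purifications $u_i$ of $\pi_i$ and $v_i$ of $\sigma_i$ with $\|u_i-v_i\|=b(\pi_i,\sigma_i)$.

(1) We have $\|A\|_\pi=\|\bigoplus_iA_iu_i\|$ and $\|A\|_\sigma=\|\bigoplus_iA_iv_i\|$. These two vectors are at distance at most $h$.

(2) Write $\operatorname{tr}(A_i(\pi_i-\sigma_i))=\langle u_i-v_i,A_iu_i\rangle+\langle A_iv_i,u_i-v_i\rangle$. Sum the absolute values and apply Cauchy–Schwarz.

(3) By [FC95], there is an orthonormal basis in which the diagonals $p$ of $\pi_i$ and $p'$ of $\sigma_i$ satisfy $\sum_a\sqrt{p_ap'_a}=\sqrt{F(\pi_i,\sigma_i)}$. Let $W_i$ be diagonal in this basis, with entries $(p_a-p'_a)/(p_a+p'_a)$ and $0/0=0$. Then $\|W_i\|\le1$ and
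$$\operatorname{tr}(W_i(\pi_i-\sigma_i))=\operatorname{tr}(W_i^2(\pi_i+\sigma_i))=\sum_a\frac{(p_a-p'_a)^2}{p_a+p'_a}\ge\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2=b(\pi_i,\sigma_i)^2 .$$
Now sum over $i$.

(4) Choose a Hermitian $O$ with $\|O\|\le1$ and $\operatorname{tr}(O(\pi-\sigma))=\|\pi-\sigma\|_1$. Let $\sigma_i^t=(1-t)\sigma_i+t\pi_i$ and $\sigma^t=\bigotimes_i\sigma_i^t$.

Fix $t\in[0,1)$. Let $O_i$ be the Hermitian operator on site $i$ obtained by taking the expectation of $O$ in $\bigotimes_{j\ne i}\sigma_j^t$, and let $A_i=O_i-\operatorname{tr}(O\sigma^t)I$. Then $\|A\|_\infty\le2$ and
$$\frac d{dt}\operatorname{tr}(O\sigma^t)=\langle A,\pi-\sigma\rangle .$$
Each $A_i$ has mean zero under $\sigma^t$, so
$$\operatorname{tr}(\sigma^tX_AO)=\|A\|_{\sigma^t}^2=\operatorname{tr}(\sigma^tX_A^2).$$
Cauchy–Schwarz now gives $\|A\|_{\sigma^t}\le1$. Since $\sigma_i^t\succeq(1-t)\sigma_i$, we get $\|A\|_\sigma\le(1-t)^{-1/2}$. Hence $A\in\max\{2,(1-t)^{-1/2}\}\cdot\mathcal T(\sigma,1)$. This factor integrates to $5/2$ over $[0,1]$, which proves the claim. ∎

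*Proof of Lemma 2.2.* Select the largest $j$ such that, for every $l<j$, the computed distance between $\pi^j$ and $\pi^l$ is at most $3R_l$. The index $j^*$ qualifies, since its computed distances are at most $R_{j^*}+R_l+R_J$. Hence $j\ge j^*$, and $\pi^j$ is within $4R_{j^*}$ of $\pi^{j^*}$. It is therefore within $5R_{j^*}$ of $\sigma$. ∎
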